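# A quasi-polynomial algorithm for real horizontal linear complementarity problems that are well posed in the complex space

Claude

*Autonomous unpublished manuscript*

**Keywords:** Complex horizontal linear complementarity problems; P-matrices; Absolute value equations; Structured singular value; Computational complexity

**Abstract.** We characterize the matrix pairs whose complex-valued horizontal linear complementarity problem (CHLCP) has exactly one solution for every known term and every choice of the angles. We then prove that this well-posedness makes the real problem much easier to solve. If a rational real pair of order $n$ is well posed in this sense, its real horizontal problem can be solved exactly in deterministic time $n^{O(\log n)}L^{O(1)}$, where $L$ is the input length. Equivalently, this bound holds for the absolute value equation $x=C|x|+b$ whenever the real matrix $C$ has complex structured singular value less than one, however close to one. For complex matrices and arbitrary angles, we obtain the same bound under the stronger assumption of a two-column version of the well-posedness condition. We do not obtain polynomial time.

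## 1. Introduction

The complex-valued horizontal linear complementarity problem (CHLCP) of Mezzadri and Galligani [1] asks for $\tilde z,\tilde w\in\mathbb C^n$ such that

$$\tilde A\tilde z-\tilde B\tilde w=\tilde q;\qquad |\arg\tilde z|\le\gamma;\qquad |\arg\tilde w|\le\tfrac\pi2e-\gamma;\qquad \operatorname{Re}(\tilde z^*\tilde w)=0.\tag{1.1}$$

Here $\tilde A,\tilde B\in\mathbb C^{n\times n}$, $\tilde q\in\mathbb C^n$, $\gamma\in[0,\frac\pi2]^n$, and $e$ is the vector of ones. For real data and $\gamma=0$, this is the real horizontal linear complementarity problem (HLCP)

$$Az-Bw=q,\qquad z,w\ge0,\qquad z^Tw=0.\tag{1.2}$$

The case $\tilde B=I$ goes back to McCallum [2]. Modulus-based methods, which originate in [3], were extended to that case in [4] and to (1.1) in [1]. The analysis in [1] assumes a unique solution and proves convergence under $H_+$-matrix conditions. It is natural to ask when the solution is unique, and whether well-posedness alone permits an efficient algorithm.

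In the real space, the second question is the complexity of the linear complementarity problem (LCP) with a P-matrix [5], which is open. Interior point methods are polynomial in the input length and in the *handicap* of the matrix [6]. E.-Nagy and Végh [7] replaced the handicap by its optimum over diagonal scalings, and Ma, Végh and Vladu [8] reduced the dependence to a square root. The general bound on these parameters is exponential [7].

The complex problem suggests an intermediate hypothesis: the real pair should remain well posed when the variables are complex and the angles are arbitrary. Our contributions are the following.

- We show that (1.1) is uniquely solvable for all $\tilde q$ and $\gamma$ exactly when an angle-free complex P-property holds (Theorem 2.1).
- For rational real pairs with this property, we solve (1.2) in time $n^{O(\log n)}L^{O(1)}$ (Theorem 3.3). No condition number or distance from ill-posedness enters the bound. To our knowledge, no subexponential bound was known for this class.
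- We obtain the same bound for (1.1), with complex rational data and arbitrary angles with rational tangents, under a two-column version of the property (Corollary 3.1).

The class contains the LCPs with diagonally stable matrices, hence those with positive definite or $H_+$-matrices, and it is strictly larger (Section 4).

Several ingredients are borrowed. The complex P-property is the Cartesian P-property [9] for blocks of size two, and a strict form of the half-plane property [10] of a determinant. Lemma 3.2 is a crude block version of a cycle inequality of Rump [11], whose result was brought to LCPs in [8]. The rotation in the proof of Theorem 3.1 is a rank-two instance of Kraaijevanger's Hadamard product test [12], and we estimate it by the usual multiple scattering expansion. Penalized maximization is used in the manner of Ekeland's principle. Our subproblems are solved by the algorithm of [7].

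Section 2 contains the characterization and the algorithm, and Section 3 the convergence analysis. Section 4 gives an example, and Section 5 concludes the paper.

Inequalities between vectors act component-wise, $\rho(\cdot)$ is the spectral radius, and $O(\cdot)$ hides absolute constants. We assume $n\ge2$. The complex structured singular value [13] is $\mu(C)=\max\rho(C\Delta)$, over complex diagonal $\Delta$ with $|\Delta|\le I$.

## 2. Real-valued formulations and well-posedness

### 2.1. Equivalent problem in the real space

We say that $(\tilde A,\tilde B)$ has *property* $P_m$ if $Z=W=0$ are the only matrices in $\mathbb C^{n\times m}$ with

$$\tilde AZ=\tilde BW,\qquad \operatorname{Re}\sum_{j=1}^m\bar Z_{kj}W_{kj}\le0\quad(k=1,\dots,n).$$

For a real matrix $M$, property $P_1$ of the pair $(M,I)$ reads

$$x\in\mathbb C^n,\quad \operatorname{Re}\big(\bar x_k(Mx)_k\big)\le0\ \text{ for all }k\quad\Longrightarrow\quad x=0.\tag{H}$$

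Restricted to real $x$, this characterizes P-matrices [5]. Condition (H) is preserved by positive diagonal scalings of rows and columns. If a real pair has property $P_1$, then $B$ is nonsingular and $M=B^{-1}A$ satisfies (H).

Fix an index and write $\tilde z=z_R+iz_I$, $\tilde w=w_R+iw_I$ for its components. If its angle lies in $(0,\frac\pi2)$, we use the coordinates of [1]:

$$z_{L},z_U=z_R\tan\gamma\pm z_I,\qquad w_{L},w_U=w_R\cot\gamma\pm w_I.$$

Then $(z_L,w_L)$ and $(z_U,w_U)$ are two real complementary pairs, and $z_Lw_L+z_Uw_U=2\operatorname{Re}(\bar{\tilde z}\tilde w)$. If the angle is $0$ or $\frac\pi2$, we use the pairs $(z_R,w_R)$ and $(z_I,w_I)$. The first is complementary. In the second, one variable vanishes and the other is free.

**Lemma 2.1.** *Under property $P_1$, problem (1.1) is equivalent to a real LCP of order at most $2n$ with a P-matrix. Under $P_2$, this matrix satisfies (H). The reduction takes polynomial time if the data and the finite $\tan\gamma_k$ are rational.*

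**Proof.** By $P_1$, no nonzero solution of $\tilde A\tilde z=\tilde B\tilde w$ has all its $2n$ real products nonpositive. Hence any choice of one variable from each pair is a set of independent variables for the linear system. Choose these so as to include the variables that must vanish, and delete the latter together with their free partners. The remaining matrix is a P-matrix, by the same sign property. For (H), apply $P_2$ to the two homogeneous solutions given by $\operatorname{Re}x$ and $\operatorname{Im}x$. □

### 2.2. Problems that are well posed for all angles

**Theorem 2.1.** *The following are equivalent.*

1. *Problem (1.1) has exactly one solution for every $\tilde q\in\mathbb C^n$ and every $\gamma\in[0,\frac\pi2]^n$.*
2. *The pair has property $P_1$.*
3. *$\tilde A+\tilde B$ is nonsingular and $\mu\big((\tilde A+\tilde B)^{-1}(\tilde B-\tilde A)\big)<1$.*

**Proof.** Lemma 2.1 shows that 2 implies 1.

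Suppose that $(\tilde z,\tilde w)\ne0$ violates $P_1$. We choose each angle as follows.

- If $z_Rz_I\ne0$, take $\tan\gamma=|z_I/z_R|$. Otherwise, if $w_Rw_I\neq0$, take $\cot\gamma=|w_I/w_R|$. One of the two real products then vanishes, so the other is nonpositive.
- In the remaining cases take $\gamma=0$ if $\tilde z$ is real, $\gamma=\frac\pi2$ if $\tilde w$ is real, and $\gamma=\frac\pi4$ if both are imaginary.

Every complementary pair now has a nonpositive product, and the variables that must vanish do vanish. Splitting the coordinates into positive and negative parts gives two different solutions of (1.1) with the same known term. Thus 1 implies 2.

Finally, put $x=\tilde z-\tilde w$ and $y=\tilde z+\tilde w$. A violation of $P_1$ is a nonzero solution of $(\tilde A+\tilde B)x=(\tilde B-\tilde A)y$ with $|y|\le|x|$, that is, with $y=\Delta x$ and $|\Delta|\le I$. So 2 and 3 are equivalent. □

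### 2.3. An algorithm with adaptive caps

Consider a rational LCP $w=Mz+q$ of length $L$, where $M$ satisfies (H). We write $p=(z,w)\in\mathbb R^{2n}$ for points with $w=Mz+q$, and $p^*$ for the solution.

A vector of *caps* is $h=(a,b)\in\mathbb R^{2n}_{>0}$. With $\hat z_k=z_k/a_k$ and $\hat w_k=w_k/b_k$, put

$$\operatorname{res}_h(p)=\max_k|\min(\hat z_k,\hat w_k)|,\qquad \varphi_h(p)_k=\min(\hat z_k+\sigma\hat w_k,\ \hat w_k+\sigma\hat z_k).$$

The equation $\varphi_h(p)=r$ is a modulus equation whose nonlinear term is damped:

$$(1+\sigma)(\hat z+\hat w)-(1-\sigma)|\hat z-\hat w|=2r.$$

Fix a power of two $\Xi=2^{O(L)}$ with the following properties:

- **(B1)** The entries of $D^{1/2}(M+D)^{-1}D^{1/2}$ have modulus at most $\Xi$ for all positive diagonal $D$.
- **(B2)** $\|(x,Mx)\|_\infty^2\le\Xi^2\max_kx_k(Mx)_k$ for all real $x$.
- **(B3)** $\|q\|_\infty,\|p^*\|_\infty\le\Xi$, and the nonzero entries of $p^*$ are at least $1/\Xi$.

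These follow from the usual bounds on minors. For (B1), expand in the diagonal entries $d_k$. An off-diagonal cofactor contains only monomials $d^S$ with $i,j\notin S$, while $\det(M+D)\ge2^{-O(L)}d^S(d_i+d_j)$. For (B2), choose a diagonal $0\le T\le I$ such that each $|((I-T)Mx+Tx)_k|^2\le\max\{x_k(Mx)_k,0\}$. Then use that $\det((I-T)M+T)$ is a convex combination of principal minors.

Let $\delta=2^{-\lceil C_0\log^2n\rceil}$, where $C_0$ is a large absolute constant, and set

$$h_0=\frac{2\Xi}\delta,\quad \bar h=2^{10}\Xi^{2n+2}h_0,\quad \varepsilon=\frac1{64\,\Xi^{2n+4}\bar h},\quad N=2n\log_2\frac{\bar h}\varepsilon,\quad\sigma=\frac\delta{6N+6}.$$

**Method 1** (*Damped modulus method with adaptive caps*). Start from $h=h_0e$ and $p=(0,q)$, and perform $N$ rounds of the following steps.

1. Let $r$ be a rounding of $\varphi_h(p)$. For $\tau\in[0,1]$, let $p(\tau)$ solve $\varphi_h(p(\tau))=\tau r$.
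2. If $p(0)\le h$, set $p=p(0)$. Otherwise, find by bisection a $\tau$ with $p(\tau)\le h$ and $p_\nu(\tau)\ge h_\nu/2$ for some $\nu$, and set $p=p(\tau)$.
3. Double every cap with $p_\nu\ge h_\nu/2$. If bisection was used, return to Step 1.
4. Halve every cap with $h_\nu>\varepsilon$ and $p_\nu\le h_\nu/8$.

At the end, impose $w_k=0$ where $z_k>w_k$ and $z_k=0$ elsewhere, and solve the resulting linear system.

The rounding is specified in the proof of Theorem 3.3.

## 3. Convergence analysis

The method could stall only if the indices amplified one another's errors along a cycle. Sections 3.1–3.3 bound such amplification, and Section 3.4 applies the bound.

### 3.1. Auxiliary lemmas

Let $M$ satisfy (H). For a *state* $s\in\mathbb R^n$, put $D=\operatorname{diag}(e^{2s_k})$ and

$$H(s)=D^{1/2}(M+D)^{-1}D^{1/2}.$$

Since $M$ is a P-matrix, $0<H_{kk}<1$. The *gain* from $i$ to $j$ is $g_s(i,j)=|H_{ji}(s)|$ for $i\ne j$, and $g_s(i,i)=1$. Put $\ell_s=\log g_s$.

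Until the end of Section 3.3, states lie in a fixed product $\mathcal B$ of compact intervals of length at most $\omega\ge1$. We write

$$\ell(i,j)=\max_{s\in\mathcal B}\ell_s(i,j),\qquad c=\log(100\,n\omega).$$

A positive diagonal similarity of $M$ adds $\pi_i-\pi_j$ to every $\ell_s(i,j)$, with $\pi\in\mathbb R^n$ arbitrary. We call this *reweighting*. It preserves (H) and all sums along closed walks.

**Lemma 3.1.** *Let $s,t\in\mathcal B$ differ only on the index set $S$. Then*

$$|g_s(i,j)-g_t(i,j)|\le2\omega\sum_{k\in S}e^{\ell(i,k)+\ell(k,j)},\tag{3.1}$$

$$|g_s(i,j)-g_t(i,j)|\le\sum_{k\in S}e^{|s_k-t_k|}\,g_t(i,k)\,g_s(k,j).\tag{3.2}$$

**Proof.** Let $i\ne j$. The derivative $\partial H_{ji}/\partial s_k$ equals $-2H_{jk}H_{ki}$ for $k\ne i,j$, and $(1-2H_{kk})H_{ji}$ otherwise. Its modulus is at most $2g_s(i,k)g_s(k,j)$, which gives (3.1).

With $F=\operatorname{diag}(e^{t_k-s_k})$, the resolvent identity reads

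$$H(s)F-F^{-1}H(t)=H(s)(F-F^{-1})H(t).$$

Solve its $(j,i)$ entry for $H_{ji}(s)-H_{ji}(t)$. The terms with $k\ne i,j$ are bounded as in (3.2). The remaining terms are $H_{ji}(s)$, for $k=i$, and $H_{ji}(t)$, for $k=j$. Each is multiplied by the difference between $1$ and a convex combination of $F_{kk}$ and $F_{kk}^{-1}$. This proves (3.2). □

We call $k$ *essential* for $(i,j)$ at $s$ if $\ell_s(i,k)+\ell_s(k,j)\ge\ell_s(i,j)-c$. The endpoints are always essential. By the derivative bound,

$$k\text{ not essential}\quad\Longrightarrow\quad|\partial\ell_s(i,j)/\partial s_k|<1/(50\,n\omega).\tag{3.3}$$

**Lemma 3.2.** *Let $\mathbf D$ be block diagonal with symmetric positive definite $2\times2$ blocks, and let*

$$\mathbf H=\mathbf D^{1/2}(M\otimes I_2+\mathbf D)^{-1}\mathbf D^{1/2}.$$

*For every cycle $i_1,\dots,i_r$ of $r\ge2$ distinct indices, $\prod_m\|\mathbf H_{i_{m+1}i_m}\|<(2r)^r$.*

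**Proof.** Identify $\mathbb R^2$ with $\mathbb C$. The inverse exists by (H). If $u=\mathbf Hf$ and $x=\mathbf D^{-1/2}u$, then

$$\operatorname{Re}\big(\bar x_k(Mx)_k\big)=\langle u_k,f_k-u_k\rangle.$$

Thus no $u\ne0$ has $|u_k|\ge|f_k|$ for all $k$.

If the lemma fails, there are $\beta_m>0$ with $\|\mathbf H_{i_{m+1}i_m}\|\beta_m\ge2r\beta_{m+1}$. Let $f$ vanish off the cycle. Let $f_{i_m}$ be a unit vector attaining the norm of this block, times an independent uniform variable on $[-\beta_m,\beta_m]$. Conditioning on the other variables shows that $|u_{i_{m+1}}|<\beta_{m+1}$ has probability at most $1/(2r)$. Some outcome avoids all $r$ events, a contradiction. □

Taking the blocks $\operatorname{diag}(e^{2s_k},e^{2t_k})$ and decomposing walks into cycles gives the **two-state bound**: if each edge of a closed walk of length $r$ is evaluated at $s$ or at $t$, the sum of the log-gains is at most $rc$. In particular, $\ell(i,j)+\ell(j,i)\le2c$.

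Consequently, if $k$ is essential for $(i,j)$ at $s$ and for $(j,l)$ at $t$, then

$$\ell_s(i,k)+\ell_t(k,l)\ge\ell_s(i,j)+\ell_t(j,l)-2c-[\ell_s(k,j)+\ell_t(j,k)],\tag{3.4}$$

and the bracket is at most $2c$.

**Lemma 3.3.** *Given $s,s'\in\mathcal B$ and indices $i,j,l$, there are an index $k$ and a state $t$, component-wise between $s$ and $s'$, with*

$$\ell_t(i,k)+\ell_t(k,l)\ge\ell_s(i,j)+\ell_{s'}(j,l)-\|s-s'\|_\infty-5c.$$

**Proof.** Assume that the right side is finite. Let $t$ maximize $\ell_t(j,l)-\|t-s\|_1/(n\omega)$ between $s$ and $s'$. Then $\ell_t(j,l)\ge\ell_{s'}(j,l)-1$. By (3.3), every $k$ with $t_k\ne s_k$ is essential for $(j,l)$ at $t$.

If $g_t(i,j)\ge g_s(i,j)/2$, take $k=j$. Otherwise, (3.2) gives such a $k$ with

$$\ell_t(i,k)+\ell_s(k,j)\ge\ell_s(i,j)-\|s-s'\|_\infty-c.$$

Add the inequality expressing that $k$ is essential, and use $\ell_s(k,j)+\ell_t(j,k)\le2c$. □

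### 3.2. Cycles with three states

A *triangle* consists of vertices $v_\alpha$ and states $t^\alpha\in\mathcal B$, for $\alpha\in\mathbb Z/3$. Side $\alpha$ is the edge $(v_\alpha,v_{\alpha+1})$ at $t^\alpha$. The *value* $\Pi$ is the sum of the three log-gains, and $\Pi^*$ is the largest value. Lemma 3.3 and the two-state bound give

$$\Pi\le\|t^\alpha-t^{\alpha+1}\|_\infty+8c.\tag{3.5}$$

A bound linear in $\omega$ with this slope is not sufficient for Method 1. The following improvement is the main step of the paper.

**Theorem 3.1.** *If $M$ satisfies (H), then $\Pi^*=O(c\sqrt\omega)$.*

**Proof.** Put $\theta=30c\sqrt\omega$. By (3.5), we may assume $\theta\le\omega$. Put $E=C_1\theta$ and suppose $\Pi^*\ge C_2\theta$, where $C_1$ is a large absolute constant and $C_2$ is large compared with $C_1$. The constants hidden below depend on neither.

The plan is to isolate three groups of indices, weaken the interaction between them, and then realize all three sides in the two real dimensions of Lemma 3.2.

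*Step 1: an extremal triangle.* Let $\beta=36c\omega/\theta$ and

$$d_1=\|t^0-t^1\|_1,\qquad d_2=\sum_k\big(\max_\alpha t^\alpha_k-\min_\alpha t^\alpha_k\big).$$

Among triangles with $\Pi\ge\Pi^*/2$, choose one maximizing

$$\Phi=\Pi-\beta\log d_1-\beta\log d_2.$$

By (3.5), $1\le d_1,d_2\le n\omega$ on this compact set. Hence $\Pi\ge\Pi^*-2\beta c\ge\Pi^*-\theta/10$.

No index $k$ is essential for all three sides. Otherwise, adding the three inequalities and using $\ell(v_\alpha,k)+\ell(k,v_\alpha)\le2c$ would give $\Pi\le9c$.

Moving one coordinate of a state towards the same coordinate of another state never increases $d_2$. Optimality and (3.3) therefore give two facts.

- If $t^0_k\ne t^1_k$, then $k$ is essential for sides 0 and 1. It is then not essential for side 2, so $t^2_k$ lies between $t^0_k$ and $t^1_k$.
- If $t^0_k=t^1_k\ne t^2_k$, then $k$ is essential for side 2. Moving $t^0_k$ and $t^1_k$ together shows that it is also essential for side 0 or side 1.

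Let $U_\alpha$ consist of $v_\alpha$ and of those indices, essential for sides $\alpha-1$ and $\alpha$, at which the states are not all equal. These three sets are disjoint, and the states agree outside their union.

By (3.4), replacing $v_\alpha$ by $k\in U_\alpha$ lowers $\Pi$ by at most $4c$. The new value cannot exceed $\Pi^*$, so the bracket in (3.4) is at least $-\theta/6$.

Reweight so that each side has log-gain $K=\Pi/3$ and $\ell_{t^\alpha}(v_\alpha,k)=0$ for $k\in U_\alpha$. Essentiality, the bracket estimate and the two-state bound give, for $k\in U_\alpha$,

$$\ell_{t^{\alpha-1}}(v_{\alpha-1},k)\ge K-3c,\qquad \ell_{t^\alpha}(k,v_{\alpha+1})\ge K-c,\qquad \ell(k,v_\alpha),\ \ell(v_\alpha,k)\le\theta/4.\tag{3.6}$$

Comparing the triangle $(k,l,v_{\alpha+2})$ with $\Pi^*$, we also obtain

$$\ell(k,l)\le K+\theta/4\qquad(k\in U_\alpha,\ l\in U_{\alpha+1}).\tag{3.7}$$

*Step 2: all backward gains are small.* We prove that

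$$\ell(l,k)\le-K+5\theta\qquad(k\in U_\alpha,\ l\in U_{\alpha+1}).\tag{3.8}$$

Give each side a target state. The targets of sides 0 and 1 are $t^1$ and $t^0$, respectively. The target of side 2 is $t^0$ on $U_0\cup U_2$ and $t^2$ elsewhere. For side $\alpha$, the *mass* of an index is the distance between $t^\alpha$ and its target at that index. It is supported in $U_\alpha\cup U_{\alpha+1}$.

The total mass is $d_1$ for sides 0 and 1, and $d_2-d_1$ for side 2. Cyclic relabelling cannot increase $\Phi$, so

$$2d_1\le\|t^2-t^0\|_1+\|t^2-t^1\|_1=d_1+2(d_2-d_1).$$

Hence $d_2-d_1\ge d_2/3$.

Take a set carrying at least half the mass of side $\alpha$. Move $t^\alpha$ towards its target on this set, by $\theta$ in each coordinate or until the target is reached. One of $d_1,d_2$ is multiplied by at most $1-\theta/(6\omega)$, and the other does not increase. The penalty in $\Phi$ thus drops by at least $6c$.

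Now fix $k\in U_\alpha$. We claim that the indices $m$ with

$$\ell_{t^\alpha}(k,m)+\ell(m,v_{\alpha+1})<K-2\theta\tag{3.9}$$

carry less than half the mass. Otherwise, replace $v_\alpha$ by $k$ and move $t^\alpha$ on these indices. By (3.2), the gain of side $\alpha$ changes by at most $ne^{K-\theta}$, which by (3.6) is less than half of it. So $\Pi$ drops by at most $4c+\log2$ and $\Phi$ increases, a contradiction.

Similarly, for $l\in U_{\alpha+1}$, the indices $m$ with

$$\ell(v_\alpha,m)+\ell_{t^\alpha}(m,l)<K-2\theta\tag{3.10}$$

carry less than half the mass.

Some $m\in U_\alpha\cup U_{\alpha+1}$ therefore satisfies neither (3.9) nor (3.10). By (3.6) and (3.7), $\ell(v_\alpha,m)+\ell(m,v_{\alpha+1})\le K+\theta/2$. It follows that

$$\ell_{t^\alpha}(k,m)+\ell_{t^\alpha}(m,l)\ge K-\tfrac92\theta.$$

Both edges use the same state, so the two-state bound for the walk $k,m,l,k$ proves (3.8).

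By (3.1) and (3.8), changing a state on $U_{\alpha+2}$ changes any gain from $U_\alpha$ to $U_{\alpha+1}$ by at most $1$. All sides considered in Step 3 have gain at least $e^{K/2}$. Thus the values on the third set affect their log-gains by at most $1$, and we change these values freely.

*Step 3: weakening two sides.* Assign to $k\in U_\alpha$ an incoming value $s^-_k=t^{\alpha-1}_k$ and an outgoing value $s^+_k=t^\alpha_k$. Side $\alpha$ uses $s^+$ on $U_\alpha$ and $s^-$ on $U_{\alpha+1}$. All other indices keep their common value.

The *current box* is spanned by $s^-$ and $s^+$. Let $V_\alpha\subseteq U_\alpha$ consist of the current vertex $v_\alpha$ and the indices where $s^-\ne s^+$. We shall only shrink the box and these sets, while maintaining the following invariant:

> On the current box, log-gains from $V_\alpha$ to $V_{\alpha+1}$ are at most $K_\alpha$, and side $\alpha$ has log-gain at least $K_\alpha-O(\theta)$.

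Initially $K_\alpha=K+\theta/4$. We now lower $K_\alpha$ to $K-E$, first for $\alpha=0$ and then for $\alpha=1$, by two operations.

First, maximize $\Pi-\|s^+-s^-\|_1/(n\omega)$ over $s^\pm$ in the current box, with each side's values on its third set held fixed. The value drops by at most $1$. By (3.3) and (3.4), any one vertex can then be replaced by any member of its set at a cost of at most $4c$. In view of the three upper bounds, each side of such a triangle is within $O(\theta)$ of its upper bound. In particular,

$$\ell_{t^{\alpha-1}}(v_{\alpha-1},k)\ge K_{\alpha-1}-O(\theta),\qquad \ell_{t^{\alpha+1}}(l,v_{\alpha-1})\ge K_{\alpha+1}-O(\theta)\tag{3.11}$$

for all $k\in V_\alpha$ and $l\in V_{\alpha+1}$, where the states are those of the current sides.

Second, for $\lambda\in[0,1]$, move $s^+$ towards $s^-$ on $U_\alpha$, and $s^-$ towards $s^+$ on $U_{\alpha+1}$, by the fraction $\lambda$. This preserves (3.11). Let $f(\lambda)$ be the largest log-gain from $V_\alpha$ to $V_{\alpha+1}$ on the resulting box, with these two sets held fixed.

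We have $f(0)>K-E$. We also have $f(1)<K-E$. Otherwise, (3.11) would give a triangle of value at least $3K-2E-O(\theta)$ whose sides $\alpha$ and $\alpha+1$ can use the same state, contrary to the two-state bound.

By continuity, $f(\lambda)=K-E$ for some $\lambda$. Suppose this is attained at a state $s$ and indices $k,l$. Take $k,l$ as the new $v_\alpha,v_{\alpha+1}$. Take $s$ as the new outgoing value on $U_\alpha$ and the new incoming value on $U_{\alpha+1}$. The invariant now holds with $K_\alpha=K-E$.

After both passes, put $V=V_1$ and $T=V_0\cup V_2$. By (3.8), a reweighting that is constant on each $V_\alpha$ makes every gain between $V$ and $T$, in either direction and on the whole current box, at most

$$\eta=e^{-E/2+5\theta/2}.$$

Sides 0 and 1 then have gains at least $\eta e^{-O(\theta)}$, and side 2 has gain at least $1$. The value is at least $3K-2E-O(\theta)$.

*Step 4: rotation.* Define a base state by the incoming values on $V$ and the values of side 2 on $T$. Move the indices of $V$ monotonically to their other values, in steps that each multiply one entry of $D$ by a factor in $[\frac12,\frac32]$. Do the same for $T$. Each sequence has at most $J=O(n\omega)$ steps. We choose $C_1$ so large that $J^2\eta^2$ is negligible compared with the factor $e^{-O(\theta)}$ above.

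Let $G_{a,b}=(M+D)^{-1}$ after $a$ steps in $V$ and $b$ steps in $T$, and let $G=G_{0,0}$. Side 2 is evaluated at the base state, side 0 after all the $T$-steps, and side 1 after all the steps.

For $j\in V$, with $d_j$ taken after $a$ steps, call

$$y=\sqrt{d_j}\,e_j^TG_{a,0}G^{-1},\qquad x=\sqrt{d_j}\,G^{-1}G_{a,0}e_j$$

a *$V$-row* and a *$V$-column* of level $a$. Define $T$-rows and $T$-columns in the same way from $G_{0,b}$. The Sherman–Morrison formula and $0<H_{kk}<1$ give

$$G_{a,0}=G-GRG,\qquad R=\sum_{m\le a}\xi_mx_my_m,\qquad|\xi_m|\le1,$$

where $x_m,y_m$ are a $V$-column and a $V$-row of level $m-1$. Likewise, $G_{0,b}=G-GSG$, where $S$ has such an expansion in $T$-columns and $T$-rows.

Let $\Delta_V$ and $\Delta_T$ be the changes of $D$ after $a$ and $b$ steps. For unit vectors $u,u'\in\mathbb R^2$ with $\zeta=u^Tu'$, consider

$$\mathbf D=D_{\rm base}\otimes I_2+\Delta_V\otimes uu^T+\Delta_T\otimes u'u'^T.$$

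Its blocks are positive definite. For $i\in T$, solve $(M\otimes I_2+\mathbf D)X=\sqrt{d_i}\,e_i\otimes u'$, where $d_i$ is taken after $b$ steps, and view $X$ as an $n\times2$ matrix.

Put $\phi=\Delta_VXu$ and $\chi=\sqrt{d_i}\,e_i-\Delta_TXu'$, so that $X=G(\chi u'^T-\phi u^T)$. Since $R=(I+\Delta_VG)^{-1}\Delta_V$, and similarly for $S$, substitution yields

$$\phi=\zeta RG\chi,\qquad\chi=x+\zeta^2SGRG\chi,\tag{3.12}$$

where $x$ is the $T$-column of $i$ of level $b$. For $j\in V$, let $y$ and $y^0$ be its rows of levels $a$ and $0$. Then

$$u^T\mathbf H_{ji}u'=\zeta\,yG\chi,\qquad |(u^\perp)^T\mathbf H_{ji}u'|=\sqrt{1-\zeta^2}\,|y^0G\chi|.\tag{3.13}$$

Call $yGx$ a *cross term* if the row belongs to one of $V,T$ and the column to the other. Suppose that the cross terms arising when $R$ and $S$ are expanded in (3.12) have modulus at most $2\eta$. Applying $y_mG$ to the second equation of (3.12) and maximizing over $m$ gives $|y_mG\chi|\le4\eta$. Hence

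$$|yG\chi-yGx|\le16J^2\eta^3,\tag{3.14}$$

and the same holds for $y^0$.

In fact, all cross terms have modulus at most $2\eta$. We prove this by induction on the sum of the two levels, for both orders of $V$ and $T$ together. The estimate (3.14) uses only cross terms whose level sum is smaller than that of $yGx$. For $u=u'$, (3.13) identifies $yG\chi$ with an entry $H_{ji}$ at a state of the current box. Thus $|yGx|\le\eta+16J^2\eta^3\le2\eta$.

Now perform all the steps and take $\zeta=1/\sqrt2$.

- For side 0, the second identity in (3.13) and (3.14) give an entry of $\mathbf H_{v_1v_0}$ whose modulus is $\zeta$ times the gain of that side, up to $O(J^2\eta^3)$.
- For side 1, the first identity, with $V$ and $T$ exchanged, gives the same conclusion for $\mathbf H_{v_2v_1}$.
- For side 2, use the direction $u'^\perp$ at both ends, and let $x,y$ be the level-zero column of $v_2$ and row of $v_0$. The same substitution gives the entry $yGx-\zeta^2yGRG\chi$, with $\chi$ satisfying the second equation of (3.12). The first term has modulus equal to the gain of side 2, and the second is $O(J\eta^2)$.

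Each of the three blocks therefore has norm at least half the gain of its side. Their product is at least $\frac18e^{3K-2E-O(\theta)}$, which contradicts Lemma 3.2 for large $C_2$. □

### 3.3. Cycles of arbitrary length

**Theorem 3.2.** *If $M$ satisfies (H), the mean of $\ell$ along any closed walk is at most $\omega/3+O(c\sqrt\omega)$.*

**Proof.** Put $\Theta=\omega/3+\Pi^*+8c$, and note that $\Pi^*\ge0$. Walks of length at most two are covered by the two-state bound. We prove by induction that a closed walk of length $r\ge3$ has sum at most $(r-2)\Theta-2c$. This is clear for $r=3$.

Let $r\ge4$, and assume the sum is finite. Associate with each edge $(i,j)$ the set

$$I(i,j)=\{k:\ell(i,k)+\ell(k,j)\ge\ell(i,j)-c\}.$$

Suppose that the sets of two nonadjacent edges share an index $k$. Route both edges through $k$, losing at most $2c$. The walk splits into two closed walks whose lengths lie in $[3,r-1]$ and add up to $r+2$. The induction hypothesis gives the claim.

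Otherwise, nonadjacent edges have disjoint sets. By (3.1), an edge loses at most $1$ in log-gain at any state that agrees on its set with a maximizing state.

If $r$ is even, one state serves the odd edges and another serves the even edges. The sum is then at most $r(c+1)$.

If $r$ is odd, one state serves the edges $3,5,\dots,r$. Choose two more states that serve edges 1 and 2, respectively, and that both take the maximizing values on the sets of the edges $4,6,\dots,r-1$. Lemma 3.3 replaces edges 1 and 2 by two edges at one intermediate state, which still serves the edges $4,6,\dots,r-1$. The sum is at most $\omega+5c+r(c+1)$.

Since $r\ge5$ in the odd case, both bounds are at most $(r-2)\Theta-2c$. Theorem 3.1 completes the proof. □

### 3.4. Convergence of Method 1

For caps $h=(a,b)$, let $\hat M=\operatorname{diag}(b)^{-1}M\operatorname{diag}(a)$, which satisfies (H).

The handicap of a matrix $M'$ is the least $\kappa\ge0$ such that, for every $x$, the negative products $x_k(M'x)_k$ have total modulus at most $1+4\kappa$ times the sum of the positive ones. Let $\kappa^*(M')$ be its infimum over positive row scalings. By [7, Theorem 1.5], a rational LCP with a P-matrix $M'$ can be solved exactly in time polynomial in its length and linear in $1+\kappa^*(M')$.

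**Lemma 3.4.** *The equation $\varphi_h(p)=r$ is an LCP with a P-matrix $M'$ such that $\kappa^*(M')\le n^{O(\log n)}L^{O(1)}$.*

**Proof.** The complementary variables are $\hat z+\sigma\hat w-r$ and $\hat w+\sigma\hat z-r$, so $M'=(\hat M+\sigma I)(I+\sigma\hat M)^{-1}$. Its graph consists of the vectors $z'=x+\sigma y$, $w'=y+\sigma x$ with $y=\hat Mx$. Since $z'_kw'_k\le0$ implies $x_ky_k\le0$, it is a P-matrix.

Apply Theorem 3.2 to $\hat M$ on the box $\sigma\le d_k\le1/\sigma$, for which $\omega=\log(1/\sigma)$. All cycle means are at most some $\Theta=O(\log^2n+\log L)$. Longest path potentials then give weights $\pi_k>0$ with $g_s(i,j)\le e^\Theta\pi_j/\pi_i$ throughout the box.

By continuity, it suffices to consider vectors with all $z'_kw'_k\neq0$. Put

$$d_k'=|w'_k/z'_k|,\qquad d_k=\frac{d'_k+\sigma}{1+\sigma d'_k},\qquad u_k=\sqrt{d_k}\,x_k,\qquad f_k=\frac{y_k+d_kx_k}{\sqrt{d_k}}.$$

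Then $d_k\in[\sigma,1/\sigma]$ and $u=Hf$. If $z'_kw'_k<0$, then $f_k=0$ and $|z'_kw'_k|\le u_k^2$. If $z'_kw'_k>0$, then $f_k^2\le4z'_kw'_k$. By Cauchy–Schwarz, $\operatorname{diag}(\pi_k^{-2})M'$ has handicap at most $n^2e^{2\Theta}$. □

Define the set of approximate solutions

$$\mathcal S(h)=\{p:\ w=Mz+q,\ p\le h,\ \operatorname{res}_h(p)\le\delta\}.$$

It grows with $h$. We call a component $\nu$ *active* if $p_\nu>h_\nu/8$ for some $p\in\mathcal S(h)$. Put $m(h)=\max_ka_kb_k$. If $p^*\le h$, then (B2) gives

$$\|p-p^*\|_\infty\le2\Xi\sqrt{m(h)}\qquad(p\in\mathcal S(h)).\tag{3.15}$$

**Lemma 3.5.** *If every inactive component has cap at most $\epsilon$, then $m(h)\le\Xi^{2n}\epsilon\|h\|_\infty$.*

**Proof.** Work with $\hat M$ on the box $\delta\le d_k\le1/\delta$, so that $\omega=\log(1/\delta)$. We first show that, if both components of an index $j$ are active, then

$$\ell(i,j)\ge\omega/2-\log(200n)\quad\text{for some }i\ne j.\tag{3.16}$$

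Take $p,p'\in\mathcal S(h)$ with $\hat z_j>1/8$ and $\hat w_j'>1/8$. Let $(x,y)$ be their difference in the scaled variables, so that $y=\hat Mx$.

At each index, both points lie within $\delta$, in each coordinate, of complementary pairs in $[0,1]^2$. The difference $(\bar x_k,\bar y_k)$ of these pairs has $\bar x_k\bar y_k\le0$. Let $d_k$ be $|\bar y_k/\bar x_k|$ truncated to $[\delta,1/\delta]$, with $d_k=1$ if both vanish. Then $f_k=(y_k+d_kx_k)/\sqrt{d_k}$ satisfies $|f_k|\le5\sqrt\delta$.

On the other hand, $d_j\in[\frac18,8]$, so $(Hf)_j=\sqrt{d_j}\,x_j\ge1/25$. Since $|H_{jj}|<1$, this proves (3.16).

For large $C_0$, the right side of (3.16) is positive and exceeds the bound of Theorem 3.2. So the edges (3.16) contain no cycle.

The gain from $i$ to $j$ for $\hat M$ is $\sqrt{a_ib_i/(a_jb_j)}$ times a gain for $M$. By (B1), an edge (3.16) therefore has $a_ib_i\ge a_jb_j/\Xi^2$. Also, every index with $a_jb_j>\epsilon\|h\|_\infty$ has both components active. If the lemma failed, we could follow $n$ such edges backwards from an index attaining $m(h)$. They would contain a cycle. □

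We call $h$ *closed* if $p^*\le h$ and $p\le h/4$ for every $p\in\mathcal S(h)$.

**Lemma 3.6.** *There are closed caps $\bar he\ge h^{(0)}\ge\dots\ge h^{(N)}$, with powers of two as entries and $h^{(0)}\ge h_0e$, such that:*

1. *$h^{(t+1)}$ is obtained from $h^{(t)}$ by halving every inactive cap that exceeds $\varepsilon$;*
2. *every point of $\mathcal S(h^{(N)})$ is within $1/(4\Xi)$ of $p^*$ in the maximum norm.*

**Proof.** Start from $h=h_0e$. While some $p\in\mathcal S(h)$ has $p_\nu>h_\nu/4$, double $h_\nu$. A doubled component remains active, so Lemma 3.5 always applies with $\epsilon=h_0$. If the largest cap has been doubled, (B3) and (3.15) give

$$\|h\|_\infty\le8\Xi+16\,\Xi^{n+1}\sqrt{h_0\|h\|_\infty},$$

whence $\|h\|_\infty\le\bar h$. The process therefore stops at closed caps $h^{(0)}$.

Halving inactive caps preserves closedness, because $\mathcal S$ can only shrink. At most $N$ halvings are possible in total, so every inactive cap of $h^{(N)}$ equals $\varepsilon$. Lemma 3.5 and (3.15) bound the distance from $p^*$ by $2\Xi^{n+1}\sqrt{\varepsilon\bar h}=1/(4\Xi)$. □

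The caps $h^{(t)}$ are used only in the analysis. The method never computes them.

**Theorem 3.3.** *Let $A,B\in\mathbb Q^{n\times n}$ be such that the CHLCP (1.1) has exactly one solution for all $\tilde q\in\mathbb C^n$ and all $\gamma\in[0,\frac\pi2]^n$. Then, for every $q\in\mathbb Q^n$, the HLCP (1.2) can be solved exactly in deterministic time $n^{O(\log n)}L^{O(1)}$, where $L$ is the length of $(A,B,q)$.*

**Proof.** By Theorem 2.1, $M=B^{-1}A$ satisfies (H). Apply Method 1 to the equivalent LCP, whose length is polynomial in the input length. We show by induction that, after $t$ rounds,

$$h\le h^{(t)},\qquad p\le h/2,\qquad\operatorname{res}_h(p)\le\delta/2.\tag{3.17}$$

This holds for $t=0$.

*One execution of Steps 1–3.* Suppose that it starts with $h\le h^{(t)}$, $p\le h/2$ and $\operatorname{res}_h(p)\le\delta$. The caps are powers of two in $[\varepsilon,\bar h]$, so $M'$ has polynomial length. By (B2) applied to $M'$, the scaled solution of $\varphi_h(p)=r$ is Lipschitz in $r$, with a computable constant $\Lambda=2^{L^{O(1)}}$.

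Round $\varphi_h(p)$ to a vector $r$ of polynomial length, with error at most $\min\{\sigma,1/(2\Lambda)\}$. Then $p(1)\le h$. If $p(0)\not\le h$, bisect, keeping one endpoint with $p(\tau)\le h$ and one without. After $O(\log\Lambda)$ bisections, the former is as required in Step 2.

The old and new scaled points have entries in $[-1,1]$. For the new point, the lower bound follows from $\varphi_h(p)=\tau r$ and $p\le h$. On such points, $\varphi_h$ differs from $\min(\hat z,\hat w)$ by at most $\sigma$. Hence the residual increases by at most $3\sigma$, and it is at most $\sigma$ if $\tau=0$. Doubling caps does not increase it.

As long as the residual is at most $\delta$, we have $p\in\mathcal S(h^{(t)})$. A doubled cap then satisfied $h_\nu/2\le p_\nu\le h^{(t)}_\nu/4$. So Step 3 preserves $h\le h^{(t)}$, and it restores $p\le h/2$.

*One round.* Each execution except the last doubles a cap, so there are at most $N+1$ executions. The residual thus stays at most $\delta/2+3\sigma(N+1)=\delta$, as required above.

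In Step 4, suppose that $\nu$ is halved in passing from $h^{(t)}$ to $h^{(t+1)}$. Either $h_\nu\le h^{(t)}_\nu/2$ already, or $h_\nu=h_\nu^{(t)}$. In the latter case $p_\nu\le h_\nu/8$, and the method halves this cap too. After Step 4 we still have $p\le h/2$, and the residual is at most $2\sigma$. This proves (3.17).

*Termination.* By Lemma 3.6 and (B3), the final point has $z_k>w_k$ wherever $z_k^*>0$, and $z_k<w_k$ wherever $w_k^*>0$. The last linear system therefore returns $p^*$. The method solves polynomially many subproblems of polynomial length, and Lemma 3.4 and [7] give the time bound. □

**Corollary 3.1.** *The following problems can be solved exactly in deterministic time $n^{O(\log n)}L^{O(1)}$:*

1. *the equation $x=C|x|+b$, for rational real $C$ and $b$ with $\mu(C)<1$;*
2. *the CHLCP (1.1), if the pair has property $P_2$, the data have rational real and imaginary parts, and all finite $\tan\gamma_k$ are rational.*

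**Proof.** For 1, take $A=I-C$, $B=I+C$, $q=b$ and $x=z-w$, and use Theorem 2.1. For 2, use Lemma 2.1. □

**Remark 3.1.** For real matrices and $\gamma=\frac\pi4e$, the coordinates of Section 2.1 split (1.1) into two copies of (1.2). In that case property $P_1$ suffices.

## 4. An example

We show that (H) does not reduce to positive semidefiniteness after scaling. The construction follows the classical examples separating $\mu$ from its diagonal scaling bound [13].

Let $U\in\mathbb R^{6\times3}$ have orthonormal columns and rows $u_k^T$ of equal length, directed along the six axes of an icosahedron. The matrices $u_ku_k^T$ span the symmetric $3\times3$ matrices. Let $Q$ be the cyclic shift, and put $C=QUU^T$.

Suppose that $x=Cy$ with $|y|\le|x|$. Comparing Euclidean norms gives $y=Ut$ for some $t\in\mathbb C^3$, together with $x=Qy$ and $|y|=|x|$. All $|u_k^Tt|$ are therefore equal, so $\operatorname{Re}(tt^*)$ is a multiple of $I_3$. Its rank is at most two, hence $t=0$. This proves $\mu(C)<1$.

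For every positive diagonal $S$, we have $\|SCU\|_F=\|SU\|_F$, so $\|SCS^{-1}\|_2\ge1$. For small $\lambda>0$, the matrix $C'=(1+\lambda)C$ still has $\mu(C')<1$, but no diagonal similarity makes it nonexpansive. Thus $M=(I+C')^{-1}(I-C')$ satisfies (H), while no positive diagonal scaling of $M$ is positive semidefinite. In particular, $M$ is not an $H_+$-matrix.

## 5. Conclusions

Unique solvability of the CHLCP for all angles is equivalent to a complex P-property. For rational real matrices, this property alone yields a quasi-polynomial algorithm for the real HLCP. The key estimate is that a cycle of three gains, taken over a box of logarithmic width $\omega$, has log-product only $O(\sqrt\omega\log(n\omega))$.

The algorithm assumes the property and does not test it. Its constants are not suited to practical computation, and we report no numerical experiments. We leave open whether polynomial time is possible, and whether $P_1$ can replace $P_2$ for complex matrices or general angles.

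## Acronyms

| | |
|---|---|
| CHLCP | Complex-valued horizontal linear complementarity problem |
| HLCP | Horizontal linear complementarity problem |
| LCP | Linear complementarity problem |
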